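# Lower Bounds for Graph Neural Networks with Local Graph Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barceló, Geerts, Reutter and Ryschkov strengthen message passing neural networks by giving every vertex the homomorphism counts of a set $\mathcal F$ of rooted patterns. They show that, for $k\ge2$, no finite $\mathcal F$ reproduces the $k$-dimensional Weisfeiler–Leman test ($k$-WL) on all graphs. On graphs with at most $n$ vertices some finite $\mathcal F$ does, and we determine how large it must be.

For any fixed number $L\ge3$ of vertex labels and every $k\ge2$, the least number of patterns is $2^{\Theta(n\log n)}$. The lower bound allows patterns of any size and treewidth and any number of layers, and it holds on graphs of maximum degree three. On unlabelled graphs two patterns suffice. There we show that, however many patterns are used, one of them must have at least $n-(1+o(1))n/\log n$ vertices. This is optimal to first order.

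## 1 Introduction

**Context.** Message passing neural networks (MPNNs) distinguish no more graphs than colour refinement. Higher-order networks reach the power of $k$-WL, but they maintain features for tuples of vertices. Barceló et al. [1] study a cheaper alternative, the $\mathcal F$-MPNN. It counts, at each vertex, the homomorphisms from every pattern in a fixed set $\mathcal F$, and then runs an ordinary MPNN on these counts. Its power is captured by a variant of colour refinement called $\mathcal F$-WL.

Proposition 3 of [1] says that no finite $\mathcal F$ makes $\mathcal F$-WL equivalent to $k$-WL when $k\ge2$. The proof uses unions of cycles that are longer than every pattern. It therefore leaves room for a natural improvement: a designer who knows that the inputs have at most $n$ vertices can choose $\mathcal F$ accordingly. On such inputs the argument of [1] only forces one pattern with about $\sqrt n$ vertices. Could a short list of patterns, or a list of moderately sized patterns, replace a higher-order network?

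**Our contributions.** We show that neither is possible in general.

1. We construct pairs of 3-labelled graphs with at most $n$ vertices and maximum degree three, all distinguished by 2-WL. For every $\mathcal F$, the test $\mathcal F$-WL distinguishes at most an $|\mathcal F|\cdot2^{-\Omega(n\log n)}$ fraction of the pairs (Theorem 2).

2. We show that this is tight up to the constant in the exponent. There are $2^{\Theta(n^2)}$ inputs over a fixed alphabet, but $2^{O(n\log n)}$ patterns reproduce $k$-WL exactly on all of them (Theorem 3).

3. We construct unlabelled $n$-vertex graphs that 2-WL distinguishes and $\mathcal F$-WL does not, even when $\mathcal F$ contains every pattern with up to $n-(1+o(1))n/\log n$ vertices (Theorem 4). Patterns with up to $n$ vertices always suffice.

Proofs are in the appendix.

**Related work.** Work following [1] has studied which pattern counts are determined by $k$-WL [11, 14] and which counts should be supplied to express a given parameter [10]. These results concern graphs of all sizes, rather than the number of patterns needed at a given size.

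The closest results on that number concern query algorithms, which use unrooted counts and no message passing. Chen, Flum, Liu and Xun [4] show that three adaptively chosen counts identify any unlabelled graph. Ten Cate, Kolaitis and Kristjánsson [18] show that no constant suffices for directed graphs. Their Theorem 4.3 gives a family of $n$-vertex digraphs that requires $\log n$ non-adaptive counts. Our lower bound applies to non-adaptive query algorithms for labelled graphs, and we know of no earlier superpolynomial bound there.

The closest result on pattern size is due to Nýdl [15], which we use as quoted in [9]. For every $\alpha<1$ there are arbitrarily large non-isomorphic $n$-vertex graphs with the same multiset of induced subgraphs of order at most $\alpha n$. Theorem 4 strengthens this in two ways: the graphs remain indistinguishable under rooted counts followed by message passing, and 2-WL already separates them. We make no comparison with the rate implicit in Nýdl's proof.

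Several of our tools are borrowed. Parity gadgets are due to Cai, Fürer and Immerman [3], and we count homomorphisms into them by linear algebra, as Roberson [16] does. Packing many counts into one follows the idea of [4]. Interpolation over subdivided edges is standard [8], and it underlies cancellation laws for homomorphism counts [17]. The sign gadget in Theorem 4 is a version of the known exponential-size representations of alternating groups by graphs; see [12].

## 2 Local Graph Parameters on Graphs of Bounded Size

**Graphs.** Graphs are finite, simple and undirected, with a vertex labelling $\chi$. A graph is *$L$-labelled* if its labels come from a fixed alphabet of size $L$. Unlabelled graphs are the case $L=1$. As in [1], homomorphisms preserve edges and labels.

A *pattern* $P^r$ is a graph $P$ with a root $r$. We write $\hom(P^r,G^v)$ for the number of homomorphisms $P\to G$ that send $r$ to $v$. The *join* of patterns with equally labelled roots is formed by identifying their roots. Its rooted count is the product of theirs. Our lower bounds allow disconnected patterns, while our upper bounds use only connected ones. Logarithms are binary.

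**The $\mathcal F$-WL test.** The initial colour of a vertex $v$ consists of $\chi(v)$ and the numbers $\hom(P^r,G^v)$ for $P^r\in\mathcal F$. Each round extends the colour of $v$ by the multiset of its neighbours' colours. The test *distinguishes* two graphs if their multisets of colours differ in some round. Graphs that it does not distinguish are not distinguished by any $\mathcal F$-MPNN [1, Proposition 1].

**The $k$-WL test.** We use the convention of [1], in which 1-WL is colour refinement, and we let $\infty$-WL denote the isomorphism test. We need three known facts.

- **(F1)** $k$-WL distinguishes $G$ and $H$ if and only if $\hom(P,G)\ne\hom(P,H)$ for some connected graph $P$ of treewidth at most $k$ ([6, 7], and [13] for $k=\infty$).
- **(F2)** Non-isomorphic graphs with at most $n$ vertices differ in $\hom(P,\cdot)$ for some $P$ with at most $n$ vertices [13].
- **(F3)** If $\mathcal F$ is finite and its patterns have treewidth at most $k$, then $k$-WL distinguishes every pair that $\mathcal F$-WL does [1, Proposition 2].

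**Matching $k$-WL.** We say that $\mathcal F$ *matches* $k$-WL on a class of graphs if $\mathcal F$-WL and $k$-WL distinguish the same pairs from that class. Let $N_k(L,n)$ be the least size of a set $\mathcal F$ that matches $k$-WL on the $L$-labelled graphs with at most $n$ vertices.

## 3 How Many Patterns Are Needed?

Our main result is the following.

**Theorem 1.** *For every fixed $L\ge3$ and all $2\le k\le\infty$,*
$$N_k(L,n)=2^{\Theta(n\log n)},$$
*where the implied constants do not depend on $k$.*

On this scale, matching 2-WL takes as many patterns as deciding isomorphism.

### 3.1 A lower bound

Two difficulties shape the construction. First, it is not enough to find many graphs with no homomorphisms between them. A single large pattern can map to all of them, and its counts may reveal a great deal about each. Second, the usual parity graphs [3] are distinguished by 2-WL only when their base graph has small treewidth, and there are only $2^{O(n)}$ such base graphs.

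**Theorem 2.** *Let $d\ge1$ and $m=2^d$. There is a family of $m!$ pairs $(G^0_\pi,G^1_\pi)$ of 3-labelled graphs, each with maximum degree three and at most $88m$ vertices, with the following properties.*

*(a) For each $\pi$ there is a connected graph $W_\pi$ of treewidth two with $\hom(W_\pi,G^0_\pi)\ne\hom(W_\pi,G^1_\pi)$.*

*(b) For every finite set $\mathcal F$ of patterns, $\mathcal F$-WL distinguishes at most $|\mathcal F|\,(dm/2)^{m/2}$ of the pairs.*

The graphs consist of a cycle of $m$ parity gates, wired by a bijection $\pi$ to the leaves of a binary tree. The tree sends the same bit to every gate, which allows 2-WL to check the total parity. Now suppose that a pattern also maps to the graph with another wiring $\pi'$. For almost all $\pi'$, this second map lets us flip the input of an odd number of gates without the pattern noticing. So each pattern can check the parity for only a few wirings.

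The lower bound in Theorem 1 follows. By (a) and (F1), a set $\mathcal F$ that matches $k$-WL must distinguish all the pairs. By (b),
$$|\mathcal F|\ \ge\ \frac{m!}{(dm/2)^{m/2}}\ \ge\ \Big(\frac{2m}{e^2\log m}\Big)^{m/2}.$$
This is $2^{\Omega(n\log n)}$ when $m$ is the largest power of two with $88m\le n$.

Theorem 2 also limits pattern selection. Each pair is separated by one pattern, with no message passing at all. Yet any $t$ patterns, however they were selected, separate a fresh uniformly random pair with probability at most $t\cdot2^{-\Omega(n\log n)}$. By averaging, if the $t$ patterns are sampled at random, as proposed in [19], the same bound holds for some fixed pair.

### 3.2 A matching upper bound

**Theorem 3.** *For all $L,n\ge1$ and $2\le k\le\infty$,*
$$N_k(L,n)\le n^2L^n(n+1)^{Ln}.$$
*The patterns can be chosen connected and of treewidth at most $k$, and the initial colours already suffice.*

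The proof groups the inputs by recording which vertices are joined by odd walks with alternating labels. There are only $2^{O(Ln\log n)}$ groups, and one pattern serves a whole group. The patterns are very large, so the theorem shows that Theorem 2 is tight but does not give a practical method.

### 3.3 The role of labels

The lower bound depends on labels, and on the requirement that homomorphisms preserve them at every vertex. A *wildcard* is a pattern vertex that may be mapped to a vertex with any label. Wildcards are not part of the model of [1].

**Proposition 1.** *Let $2\le k\le\infty$.*

*(a) $N_k(1,n)=2$ for all $n\ge8$.*

*(b) If wildcards are allowed, then for every $n$ a set of at most $L(2^L+4^L)$ patterns matches $k$-WL on the $L$-labelled graphs with at most $n$ vertices.*

Part (a) is a rooted, bounded-treewidth form of the theorem of Chen et al. [4], included for contrast.

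## 4 How Large Must Patterns Be?

On unlabelled graphs the number of patterns is no obstacle, but their size is. The argument of [1] forces about $\sqrt n$ vertices. Comparing one long cycle with two cycles of half the length improves this to about $n/2$. In fact, almost all $n$ vertices are needed.

**Theorem 4.** *There is a function $s(n)=n-(1+o(1))\,n/\log n$ such that, for all large $n$, there are two unlabelled $n$-vertex graphs that are distinguished by 2-WL, but not by $\mathcal F$-WL for any set $\mathcal F$ of patterns with fewer than $s(n)$ vertices each.*

By (F2), $s(n)$ cannot exceed $n$.

Rooted subgraph counts and rooted induced subgraph counts are linear combinations of rooted homomorphism counts of patterns that are no larger; see [5]. Theorem 4 therefore also covers the vertex-count networks of Bouritsas et al. [2]. They observe that patterns with $n-1$ vertices identify all $n$-vertex graphs if the reconstruction conjecture holds. Nearly that size is already needed to reach 2-WL.

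The two graphs consist almost entirely of $q\approx\log n$ long parallel paths. They differ in the sign of the permutation by which these paths connect two small gadgets. A pattern can detect the sign only by traversing at least $q-1$ of the paths.

## 5 Conclusion

Knowing the input size does not make local graph parameters an economical substitute for 2-WL. With three labels, $2^{\Theta(n\log n)}$ patterns are needed. Even without labels, some pattern must be almost as large as the input.

We have not determined $N_k(2,n)$, the constant in the exponent of Theorem 1, or whether the term $n/\log n$ in Theorem 4 can be reduced. Theorem 1 concerns homomorphism counts only, and we leave its analogue for subgraph counts open.

# Appendix

Bits are added in $\mathbb F_2$. Both lower bounds use the following standard observation.

**Lemma 1.** *Let $G$ and $H$ have the same vertex set, partitioned into cells. Suppose that the initial $\mathcal F$-WL colour of a vertex, and its number of neighbours in each cell, depend only on its cell and are the same in $G$ and $H$. Then $\mathcal F$-WL does not distinguish $G$ and $H$.*

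*Proof.* By induction on the round, the colour of a vertex depends only on its cell and is the same in both graphs. ∎

## A Proofs of Section 3

### A.1 Proof of Theorem 2

**The base graphs.** Let $\pi:\{0,\dots,m-1\}\to\{0,1\}^d$ be a bijection. Define a digraph $D_\pi$ whose *nodes* are the binary words of length at most $d$ and $m$ *gates* $g_0,\dots,g_{m-1}$. Its arcs have five types.

| Type | Arcs |
|---|---|
| 1 | $u\to u0$, for words $u$ of length less than $d$ |
| 2 | $u\to u1$, for words $u$ of length less than $d$ |
| 3 | $g_i\to\pi(i)$, for $0\le i\le m-1$ |
| 4 | $g_i\to g_{i+1}$, for $0\le i\le m-2$ |
| 5 | $g_{m-1}\to g_0$ |

Ignoring directions, the arcs of types 1–3 form a tree whose leaves are the gates. The arcs of types 4 and 5 form a cycle through the gates.

The undirected graph $K_\pi$ is obtained by labelling every node $\mathsf c$ and replacing each arc of type $t$ by a path with $4t$ inner vertices. These occupy *positions* $1,\dots,4t$ from tail to head, and their labels spell $(\mathsf{aabb})^t$. Two properties will be used.

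- **(P1)** The first inner vertex has label $\mathsf a$ and the last has label $\mathsf b$.
- **(P2)** The label at position $j$ depends only on $j$, and positions $j-1$ and $j+1$ have different labels.

**The graphs $G^0_\pi$ and $G^1_\pi$.** Let $\varepsilon\in\mathbb F_2$. Over each gate $g_i$, the graph $G^\varepsilon_\pi$ has four vertices $(g_i,x,y)$ with $x,y\in\mathbb F_2$. Over every other vertex $z$ of $K_\pi$ it has two vertices $(z,x)$. The vertices over a vertex form its *fibre* and inherit its label. The edges are as follows.

- If $zz'$ is an edge of $K_\pi$ and neither end is a gate, then $(z,x)$ is adjacent to $(z',x)$.
- Let $z_{\rm in}$, $z_{\rm out}$ and $z_{\rm tree}$ be the neighbours of $g_i$ on its incoming cycle arc, its outgoing cycle arc and its arc of type 3. Then $(g_i,x,y)$ is adjacent to
$$(z_{\rm in},x),\qquad(z_{\rm tree},y),\qquad(z_{\rm out},\,x+y+\varepsilon_i),$$
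where $\varepsilon_{m-1}=\varepsilon$ and $\varepsilon_i=0$ for $i<m-1$.

A vertex over a node has exactly one neighbour over the interior of each incident arc. We say that it *sends* the bit of that neighbour into the arc.

The maximum degree is three. The number of non-gate vertices of $K_\pi$ is
$$(2m-1)+(4+8)(m-1)+12m+16(m-1)+20=42m-9,$$
so $G^\varepsilon_\pi$ has $2(42m-9)+4m=88m-18$ vertices.

For $\alpha,\beta\in\mathbb F_2$, consider the map that

- adds $\beta$ over all words and all inner vertices of arcs of types 1–3,
- adds $(\alpha+i\beta,\beta)$ over $g_i$, and
- adds $\alpha+i\beta$ over the inner vertices of the cycle arc entering $g_i$.

Since $m$ is even, this is an automorphism of $G^\varepsilon_\pi$. These four automorphisms preserve every fibre and act transitively on it.

**Lifts.** The projection $G^\varepsilon_\pi\to K_\pi$ is a homomorphism. For a homomorphism $f:P\to K_\pi$, let $\mathrm{Lift}_\varepsilon(f)$ be the set of homomorphisms $P\to G^\varepsilon_\pi$ that project to $f$.

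A lift is a choice of bits for the vertices of $P$, subject to one linear equation for each edge. The systems for $\varepsilon=0$ and $\varepsilon=1$ have the same coefficient matrix, and the first is homogeneous. Hence
$$|\mathrm{Lift}_0(f)|\ge1\qquad\text{and}\qquad|\mathrm{Lift}_1(f)|\in\{0,\ |\mathrm{Lift}_0(f)|\}.\tag{1}$$

Call $P$ *useful for $\pi$* if some homomorphism $f:P\to K_\pi$ has $\mathrm{Lift}_1(f)=\emptyset$. Summing (1) over $f$ shows that in this case $\hom(P,G^1_\pi)<\hom(P,G^0_\pi)$.

**Proof of (a).** Start with the cycle of $K_\pi$ formed by the arcs of types 4 and 5. For each $i\ge1$, add a path from $g_i$ to $g_0$ with fresh inner vertices, labelled like the path between these gates in the tree part of $K_\pi$. Call the result $W_\pi$. It contains a cycle, and deleting $g_0$ leaves a tree, so its treewidth is two.

Suppose that the natural map $W_\pi\to K_\pi$ lifts to $G^1_\pi$, with $g_i\mapsto(g_i,x_i,y_i)$. The added paths force $y_i=y_0$ for all $i$. The cycle forces $x_{i+1}=x_i+y_i+\varepsilon_i$, with indices modulo $m$. Summing gives $0=my_0+1=1$, a contradiction. Thus $W_\pi$ is useful for $\pi$, which proves (a).

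**Proof of (b).** We first show that message passing cannot make up for the absence of a useful pattern.

**Lemma 2.** *If no pattern in $\mathcal F$ is useful for $\pi$, then $\mathcal F$-WL does not distinguish $G^0_\pi$ and $G^1_\pi$.*

*Proof.* Let $P^r\in\mathcal F$, and let $v$ lie in the fibre $Z$ over $z$. The four automorphisms act transitively on $Z$, so
$$\hom\big(P^r,(G^\varepsilon_\pi)^v\big)=\frac1{|Z|}\sum_{f:P\to K_\pi,\ f(r)=z}|\mathrm{Lift}_\varepsilon(f)|.$$
Since $P$ is not useful, (1) shows that this depends on $z$ but not on $v$ or $\varepsilon$.

In both graphs, $v$ has two neighbours over each gate adjacent to $z$, one over each other neighbour of $z$, and no further neighbours. Lemma 1 applies with the fibres as cells. ∎

Next we bound the number of bijections for which a single pattern is useful. For words $u,u'$ of equal length, let $\mathrm{red}(u,u')$ be the pair obtained by deleting their longest common suffix. Then
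$$\mathrm{red}(u0,u'0)=\mathrm{red}(u1,u'1)=\mathrm{red}(u,u').\tag{2}$$
Say that $\pi'$ is *close to* $\pi$ if every pair occurs an even number of times in the list $\big(\mathrm{red}(\pi(i),\pi'(i))\big)_{0\le i<m}$.

**Lemma 3.** *If $P$ has a homomorphism to $K_{\pi'}$ and $\pi'$ is not close to $\pi$, then $P$ is not useful for $\pi$.*

*Proof.* We first solve a lifting problem for pairs of nodes, and then transfer the solution to $P$.

*Step 1: pairs of nodes.* For every node $s$ of $D_\pi$ and node $s'$ of $D_{\pi'}$, we choose a vertex $\lambda(s,s')$ of $G^1_\pi$ over $s$ such that the following holds.

> $(*)$ If $e=(s\to t)$ in $D_\pi$ and $e'=(s'\to t')$ in $D_{\pi'}$ have the same type, then $\lambda(s,s')$ and $\lambda(t,t')$ send the same bit into $e$.

Fix a pair $\rho$ that equals $\mathrm{red}(\pi(i),\pi'(i))$ for an odd number of indices $i$. For words $u,u'$, put $Y(u,u')=1$ if they have equal length and $\mathrm{red}(u,u')=\rho$. Otherwise put $Y(u,u')=0$. For $0\le i,j<m$, define
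$$y_{ij}=Y(\pi(i),\pi'(j)),\qquad
x_{ij}=\begin{cases}0&\text{if }i=0\text{ or }j=0,\\ x_{i-1,j-1}+y_{i-1,j-1}&\text{otherwise.}\end{cases}$$
Set
$$\lambda(u,u')=(u,Y(u,u')),\qquad\lambda(g_i,g_j)=(g_i,x_{ij},y_{ij}).$$
Pairs consisting of a word and a gate do not occur in $(*)$, so $\lambda$ may be arbitrary on them.

Property $(*)$ holds for types 1 and 2 by (2), for type 3 by the definition of $y_{ij}$, and for type 4 by the recurrence for $x_{ij}$. For type 5 there is just one pair of arcs. The vertex $\lambda(g_{m-1},g_{m-1})$ sends
$$x_{m-1,m-1}+y_{m-1,m-1}+1=\sum_{i=0}^{m-1}y_{ii}+1=0,$$
by the choice of $\rho$. The vertex $\lambda(g_0,g_0)$ sends $x_{00}=0$ as well.

*Step 2: lifting $P$.* Fix a homomorphism $f':P\to K_{\pi'}$, and let $f:P\to K_\pi$ be any homomorphism. We construct $h\in\mathrm{Lift}_1(f)$. For each vertex $p$ with label $\mathsf c$, put $h(p)=\lambda(f(p),f'(p))$. No two such vertices are adjacent.

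Let $C$ be a component of the graph obtained from $P$ by deleting the $\mathsf c$-labelled vertices. Then $f$ maps $C$ into the interior of one arc $e=(s\to t)$, and $f'$ maps $C$ into the interior of one arc $e'=(s'\to t')$.

Call a $\mathsf c$-labelled vertex a *tail contact* of $C$ if it has an $\mathsf a$-labelled neighbour in $C$, and a *head contact* if it has a $\mathsf b$-labelled neighbour in $C$. By (P1), the pair $(f,f')$ maps every tail contact to $(s,s')$ and every head contact to $(t,t')$.

Suppose that $C$ has contacts of both kinds. Then some vertex of $C$ is at position 1 under both $f$ and $f'$. By (P2), if a vertex of $C$ has the same position under both maps, so do its neighbours in $C$. The positions therefore agree throughout $C$. Some vertex of $C$ is at the last position under both maps, so $e$ and $e'$ have the same length and hence the same type. Thus $(*)$ applies to them.

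In every case, the images under $h$ of all contacts of $C$ send the same bit $b$ into $e$. If there are no contacts, let $b=0$. Put $h(p)=(f(p),b)$ for all $p\in C$. This preserves the edges inside $C$ and the edges from $C$ to its contacts. Doing so for every component gives a lift of $f$. ∎

**Lemma 4.** *At most $(dm/2)^{m/2}$ bijections are close to a given $\pi$.*

*Proof.* Let $\pi'$ be close to $\pi$. The indices can be partitioned into pairs $\{i,j\}$ with $\mathrm{red}(\pi(i),\pi'(i))=\mathrm{red}(\pi(j),\pi'(j))$. We describe $\pi'$ in $m/2$ steps. Each step takes the least index $i$ not yet treated, and records its partner $j$ together with $\pi'(i)$ and $\pi'(j)$.

Let $(u,u')$ be the common reduced pair. There are words $w,\tilde w$ with
$$\pi(i)=uw,\quad\pi'(i)=u'w,\qquad\pi(j)=u\tilde w,\quad\pi'(j)=u'\tilde w.$$
Let $p\in\{0,\dots,d-1\}$ be the length of the longest common prefix of $\pi(i)$ and $\pi(j)$. For given $i$ and $p$ there are at most $2^{d-p-1}$ choices of $j$.

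Since $|u|\le p$, the word $\pi'(i)$ differs from $\pi(i)$ only in the first $p$ positions. This leaves at most $2^p$ choices for it. Then $\pi'(j)=\pi(j)+\pi(i)+\pi'(i)$ in $\mathbb F_2^d$ is determined. Each step therefore has at most $\sum_{p=0}^{d-1}2^{d-p-1}2^p=dm/2$ outcomes. ∎

Suppose that $P$ is useful for $\pi$. If $P$ is also useful for $\pi'$, then it maps to $K_{\pi'}$, so $\pi'$ is close to $\pi$ by Lemma 3. By Lemma 4, each pattern is thus useful for at most $(dm/2)^{m/2}$ bijections. Together with Lemma 2, this proves (b). ∎

### A.2 Proof of Theorem 3

Call a pattern *admissible* if it is connected and has treewidth at most $k$. Joins and edge subdivisions preserve admissibility. An *input* is a rooted $L$-labelled graph with vertex set $\{1,\dots,n'\}$ for some $n'\le n$. There are finitely many inputs. Two inputs *agree on* a pattern if its rooted counts in them are equal.

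**Packing many patterns into one.**

**Lemma 5.** *Let $\mathcal Q$ be a nonempty set of patterns with equally labelled roots. There is a join $P^r$ of finitely many copies of members of $\mathcal Q$ such that any two inputs with $\hom(P^r,G^v)=\hom(P^r,H^w)\ne0$ agree on all of $\mathcal Q$.*

*Proof.* Choose $Q_1^r,\dots,Q_t^r\in\mathcal Q$, with $t\ge1$, that separate every pair of inputs separated by $\mathcal Q$. For each pair of inputs on which all these counts are positive, form the vector $\delta\in\mathbb R^t$ with
$$\delta_i=\log\hom(Q_i^r,G^v)-\log\hom(Q_i^r,H^w).$$
Only finitely many such vectors arise. Hence there is a vector $s$ of positive integers that is orthogonal to none of the nonzero ones.

Let $P^r$ be the join of $s_i$ copies of $Q_i^r$ for all $i$. If its two counts are equal and nonzero, then $\delta$ is defined and $s\cdot\delta=0$. So $\delta=0$. ∎

**Subdividing edges.** For a pattern $Q^r$ and $j\ge0$, let $Q^r[j]$ be obtained by replacing each edge with a path of $2j+1$ edges. If the ends of the edge have labels $\alpha$ and $\beta$, possibly equal, then the path is labelled $\alpha,\beta,\alpha,\dots,\beta$. In particular, $Q^r[0]=Q^r$.

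**Lemma 6.** *Two inputs that agree on $Q^r[j]$ for all $j\ge n$ agree on $Q^r$.*

*Proof.* For an edge $e$ of $Q$, let $A_e$ be the adjacency matrix of the spanning subgraph of $G$ formed by the edges with the same pair of end labels as $e$. Then
$$\hom(Q^r[j],G^v)=\sum_\varphi\ \prod_{e=pq\in E(Q)}\big(A_e^{2j+1}\big)_{\varphi(p)\varphi(q)},$$
where $\varphi$ ranges over the label-preserving maps $V(Q)\to V(G)$ with $\varphi(r)=v$.

Each $A_e$ is real symmetric, and its zero eigenvalues contribute nothing because $2j+1\ge1$. So for all $j\ge0$ the count is a fixed finite linear combination of sequences $\mu^j$ with $\mu>0$.

The difference of the counts for two inputs has the same form. If it vanishes for all $j\ge n$, then all its coefficients vanish, by the Vandermonde determinant. It therefore vanishes at $j=0$. ∎

**Profiles.** For vertices $x,y$ of $G$, possibly equal, write $x\sim y$ if some walk of odd length from $x$ to $y$ has labels $\chi(x),\chi(y),\chi(x),\dots,\chi(y)$. This relation is symmetric and contains the edge relation.

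A shortest such walk visits no vertex twice at steps of the same parity, so its length is less than $2n$. By going back and forth along an edge, we obtain such a walk of length exactly $2j+1$ for every $j\ge n$.

The *profile* of an input $G^v$ is the tuple $(V(G),\chi,v,\sim)$.

**Lemma 7.** *There are at most $n^2L^n(n+1)^{Ln}$ profiles.*

*Proof.* For a vertex $x$ and a label $\beta$, let $\nu(x,\beta)$ be the least $\beta$-labelled vertex $y$ with $x\sim y$, or $\bot$ if there is none. There are at most $(n+1)^{Ln}$ functions $\nu$, and at most $n^2L^n$ choices of $(V(G),\chi,v)$. It suffices to show that these data determine $\sim$.

Let $\chi(x)=\alpha$ and $\chi(y)=\beta$, and put $y'=\nu(x,\beta)$. We claim that
$$x\sim y\iff y'\ne\bot\ \text{ and }\ \nu(y',\alpha)=\nu(y,\alpha).$$
Concatenating three walks shows the following: two $\beta$-labelled vertices that have a common $\alpha$-labelled $\sim$-neighbour have the same set of $\alpha$-labelled $\sim$-neighbours.

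If $x\sim y$, then $y'$ exists and $x$ is a common neighbour of $y$ and $y'$, so the right side holds. Conversely, assume the right side. Then $\nu(y',\alpha)\ne\bot$ because $x\sim y'$, and this vertex is a common neighbour of $y$ and $y'$. Hence $x\sim y$. ∎

**The set $\mathcal F$.** For each profile $\tau$, let
$$\mathcal Q_\tau=\{Q^r[j]:\ j\ge n,\ Q^r\text{ is admissible and maps to some input with profile }\tau\}.$$
Every member of $\mathcal Q_\tau$ maps to *every* input with profile $\tau$. Indeed, a homomorphism from $Q^r$ to one such input sends edges to pairs related by $\sim$. In every input with that profile, these pairs are joined by correctly labelled walks of length $2j+1$.

Let $P^r_\tau$ be the pattern that Lemma 5 gives for $\mathcal Q_\tau$. It is admissible, and its count is nonzero on every input with profile $\tau$. Let $\mathcal F$ consist of all the patterns $P^r_\tau$. Lemma 7 bounds its size.

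Suppose that inputs $G^v$ and $H^w$ agree on $\mathcal F$, and let $Q^r$ be admissible. If $Q^r$ maps to neither input, both counts are zero. Otherwise, by symmetry, assume that it maps to $G^v$, and let $\tau$ be the profile of $G^v$. The common count of $P^r_\tau$ is nonzero, so the inputs agree on $\mathcal Q_\tau$. By Lemma 6, they agree on $Q^r$.

Now let $G$ and $H$ have the same multiset of initial $\mathcal F$-WL colours. Summing over the roots shows that $\hom(Q,G)=\hom(Q,H)$ for every connected $Q$ of treewidth at most $k$. By (F1), $k$-WL does not distinguish them. The converse is (F3), and it is trivial for $k=\infty$. ∎

### A.3 Proof of Proposition 1

**Part (a).** Apply Lemma 5 to the two sets
$$\mathcal Q_1=\{Q^r[j]:Q^r\text{ admissible},\ j\ge n\},\qquad\mathcal Q_2=\{Q^r:Q^r\text{ admissible and bipartite}\}.$$
As in A.2, it suffices to show that inputs $G^v,H^w$ that agree on the two resulting patterns agree on all admissible patterns.

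Suppose that the component of one of the roots is not bipartite. That root lies on a closed walk of length $2j+1$ for every $j\ge n$. So all members of $\mathcal Q_1$ map to that input, and Lemmas 5 and 6 apply.

Otherwise both components are bipartite, and only patterns in $\mathcal Q_2$ can have nonzero counts. If one of the roots has a neighbour, then all members of $\mathcal Q_2$ map to that input, and Lemma 5 applies. If both roots are isolated, the inputs agree on all connected patterns.

One pattern $P^r$ is not enough. If $P$ is not bipartite, its counts vanish on $C_8$ and on $2C_4$. If $P$ is bipartite, consider $C_6$ and $2C_3$. Their categorical products with a single edge are both isomorphic to $2C_6$, so $\hom(P,C_6)=\hom(P,2C_3)$. Both graphs are vertex-transitive, so all rooted counts are equal.

In either case, Lemma 1 with a single cell shows that $\{P^r\}$-WL fails on the pair. But 2-WL distinguishes the first pair by $\hom(C_4,\cdot)$ and the second by $\hom(C_3,\cdot)$.

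**Part (b).** Redefine $Q^r[j]$ by making all subdivision vertices wildcards. Lemma 6 still holds, with every $A_e$ replaced by the adjacency matrix of $G$.

Redefine the profile of $G^v$ to consist of $\chi(v)$ and the following data about the component of $v$:

- if it is not bipartite, its set of labels;
- if it is bipartite, the set of labels on the side of $v$ and the set of labels on the other side.

There are at most $L(2^L+4^L)$ such profiles.

Let a connected pattern $Q^r$ map to $G^v$, and let $H^w$ have the same profile. Send $r$ to $w$. Send every other vertex of $Q$ to an equally labelled vertex in the component of $w$, on the corresponding side in the bipartite case. The images of adjacent vertices are joined by odd walks, so $Q^r[j]$ maps to $H^w$ for all $j\ge n$.

The rest of A.2 is unchanged. Fact (F3) still applies, because the count of a pattern with wildcards is the sum of the counts of all its labellings. ∎

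## B Proofs of Section 4

### B.1 Proof of Theorem 4

Let $q\ge5$ and $\ell\ge3$, and write $[q]=\{1,\dots,q\}$. We construct unlabelled graphs $H_0,H_1$ on $q\ell+O(q^22^q)$ vertices. We show that 2-WL distinguishes them, and that $\mathcal F$-WL does not if every pattern has fewer than $(q-1)\ell$ vertices.

**Construction of the graphs.** The *bundle* consists of $q$ disjoint paths $p_{i,1},\dots,p_{i,\ell}$, for $i\in[q]$. Their ends are *ports*. We call $s=1$ the *left* side and $s=\ell$ the *right* side.

For $S\subseteq[q]$ and $i\notin S$, let $c(S,i)$ be the parity of $|\{j\in S:j>i\}|$. The *gadget* on side $s\in\{1,\ell\}$ has

- a *set vertex* $(s,S,x)$ for each $S\subseteq[q]$ and $x\in\mathbb F_2$, and
- a *step vertex* $(s,S,i,x)$ for each $S\subseteq[q]$, $i\in[q]\setminus S$ and $x\in\mathbb F_2$.

The step vertex $(s,S,i,x)$ is adjacent to
$$(s,S,x),\qquad(s,\,S\cup\{i\},\,x+c(S,i)),\qquad p_{i,s}.$$
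The graph $H_\varepsilon$ also has four *link edges*. For each $x\in\mathbb F_2$, they join $(1,\emptyset,x)$ to $(\ell,\emptyset,x)$, and $(1,[q],x)$ to $(\ell,[q],x+\varepsilon)$.

Finally, we make the roles of the vertices visible from their degrees. The *kind* of a set or step vertex records its side, whether it is a set or a step vertex, and $|S|$. There are $4q+2$ kinds. So far, the degree of such a vertex is at most $q+1$ and depends only on its kind.

Number the kinds, and attach numbered leaves to each vertex of kind $t$ until its degree is $q+1+t$. The leaves count as part of the gadget. Leaves have degree 1, inner bundle vertices have degree 2, and ports have degree $2^q+1>5q+3$. Thus the degree identifies these three groups and each kind. The two gadgets have $O(q^22^q)$ vertices in total.

**Symmetries.** For a permutation $\sigma$ of $[q]$, let $I_\sigma(S)$ be the parity of the number of pairs in $S$ whose order $\sigma$ reverses. Define a map $\hat\sigma$ by
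$$p_{i,t}\mapsto p_{\sigma i,t},\qquad(s,S,x)\mapsto(s,\sigma S,x+I_\sigma(S)),\qquad(s,S,i,x)\mapsto(s,\sigma S,\sigma i,x+I_\sigma(S)).$$
Leaves move with their neighbours and keep their numbers.

Counting the reversed pairs that contain $i$ gives
$$I_\sigma(S\cup\{i\})+I_\sigma(S)=c(S,i)+c(\sigma S,\sigma i).$$
Hence $\hat\sigma$ permutes the non-link edges, which are common to $H_0$ and $H_1$. It fixes the vertices $(s,\emptyset,x)$, and it adds the parity of $\sigma$ to the bit of $(s,[q],x)$ on both sides. So it is an automorphism of both graphs. If $\sigma$ is a transposition, then $I_\sigma(\sigma S)=I_\sigma(S)$, and $\hat\sigma$ is an involution.

Take as *cells* the orbits of the group generated by the maps $\hat\sigma$. In each graph, the number of neighbours that a vertex has in a cell depends only on its own cell. The two graphs differ only between the cells $\{(1,[q],x):x\in\mathbb F_2\}$ and $\{(\ell,[q],x):x\in\mathbb F_2\}$, where both have a perfect matching. So these numbers are the same in $H_0$ and $H_1$.

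**Small patterns do not distinguish the graphs.**

**Lemma 8.** *Let $P$ have fewer than $(q-1)\ell$ vertices. There is a bijection $h\mapsto h'$ from the homomorphisms $P\to H_0$ to the homomorphisms $P\to H_1$ such that $h(p)$ and $h'(p)$ lie in the same cell for every vertex $p$.*

*Proof.* Let $h:P\to H_\varepsilon$ be a homomorphism. A *piece* is a component of the subgraph of $P$ induced by the vertices that $h$ maps into the bundle. Each piece is mapped into a single path.

A path is *crossed* if the image of some piece contains both its ports. Such a piece has at least $\ell$ vertices, so at most $q-2$ paths are crossed. Let $\sigma$ be the transposition of the two smallest indices of uncrossed paths.

Let $U$ consist of the vertices mapped into the right gadget, together with all pieces whose image contains a right port. Define
$$h'(p)=\begin{cases}\hat\sigma(h(p))&\text{if }p\in U,\\ h(p)&\text{otherwise.}\end{cases}$$

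We check that $h'$ is a homomorphism to $H_{\varepsilon+1}$. An edge of $P$ with both ends in $U$, or with neither end in $U$, is mapped by $h$ to a non-link edge. It is therefore also mapped to a non-link edge by $h'$. For an edge with exactly one end in $U$ there are two possibilities.

- It joins a piece in $U$ to a vertex mapped into the left gadget. Then the image of the piece contains both ports of its path. That path is crossed, so $\hat\sigma$ fixes it pointwise, and the image of the edge does not change.
- It is mapped to a link edge. The map $\hat\sigma$ fixes $(\ell,\emptyset,x)$ and flips the bit of $(\ell,[q],x)$. So the new image is a link edge of $H_{\varepsilon+1}$.

The homomorphisms $h$ and $h'$ have the same pieces, the same crossed paths and the same set $U$. Applying the construction to $h'$ therefore returns $h$. ∎

Let $P^r$ have fewer than $(q-1)\ell$ vertices, and let $Z$ be a cell. By Lemma 8,
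$$\sum_{v\in Z}\hom(P^r,H_0^v)=\sum_{v\in Z}\hom(P^r,H_1^v).$$
Within each sum all terms are equal, because $Z$ is an orbit of a group of automorphisms. So the rooted count depends only on the cell and is the same in both graphs. By Lemma 1, $\mathcal F$-WL does not distinguish $H_0$ and $H_1$ when all patterns are this small.

**2-WL distinguishes the graphs.** Since 2-WL computes degrees in its first round, we may label each vertex by its degree. Let $W$ be the labelled subgraph of $H_0$ formed by

- the bundle;
- on each side $s$, the chain
$$(s,\emptyset,0),\ (s,\emptyset,1,0),\ (s,\{1\},0),\ (s,\{1\},2,0),\ \dots,\ (s,[q],0);$$
- the edges from the step vertices of these chains to their ports; and
- the two link edges joining the ends of the chains.

This is a subdivided ladder, so it has treewidth two. Clearly $\hom(W,H_0)>0$.

Suppose that $W$ has a label-preserving homomorphism to $H_1$. Labels determine kinds. So the chain on side $s$ is mapped to a chain that starts at some $(s,\emptyset,x_s)$ and inserts the elements of $[q]$ one at a time.

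Suppose that the $j$th left step inserts $i$. The bundle path of $W$ attached to this step is mapped to a walk that starts at $p_{i,1}$ and continues through vertices of degree two. It ends at a port adjacent to the right gadget, which must be $p_{i,\ell}$. Hence the $j$th right step also inserts $i$.

Both chains thus insert the elements in the same order. They end at $(1,[q],x_1+b)$ and $(\ell,[q],x_\ell+b)$ for the same bit $b$. One link edge forces $x_\ell=x_1$, and the other forces $x_\ell=x_1+1$. This contradiction shows that $\hom(W,H_1)=0$. By (F1), 2-WL distinguishes the graphs.

**Choice of parameters.** Let $q=\lfloor\log n-4\log\log n\rfloor$. The gadgets then have $g=O(n/\log^2n)$ vertices in total. Put $\ell=\lfloor(n-g)/q\rfloor$, and add isolated vertices to both graphs until they have exactly $n$ vertices. Every $\hat\sigma$ fixes the new vertices, and the arguments above are unaffected. The theorem holds with
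$$s(n)=(q-1)\ell=n-\frac nq-O(g+q)=n-(1+o(1))\frac n{\log n}.\qquad∎$$
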